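# Distributionally Robust Project Crashing: An Elementary Proof of the Saddle Point Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In project crashing, a manager spends resources on activities so that the project ends sooner. Ahipasaoglu, Natarajan and Shi considered a distributionally robust version on an acyclic network. The durations are real-valued, and one knows only their means and the covariance matrix of the activities leaving each node. Their main result is that minimizing the worst-case expected makespan is a convex-concave saddle point problem, which is strictly concave in the arc criticality indices when the covariance matrices are positive definite. We give a short proof of this result that uses no semidefinite programming. The Cauchy–Schwarz inequality, applied in an eigenbasis, expresses the term for each node both as a maximum and as a minimum. The maximum gives the tight bound, a worst-case distribution and convexity in the moments. The minimum gives concavity in the criticality indices. For positive definite covariance matrices, we also derive the gradient in the moments, and the derivative in the criticality indices along two-sided feasible directions, from a single formula.

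**Keywords:** project networks, makespan, moment bounds, saddle point, Cauchy–Schwarz inequality

## 1 Introduction

A project is finished only when its longest chain of dependent activities is finished. We describe the project by a directed acyclic network $\mathcal G(\mathcal V,\mathcal A)$ with nodes $\mathcal V=\{1,\dots,n\}$ and $m$ arcs, one for each activity. Parallel arcs are allowed. The project starts at node $1$ and ends at node $n$, which no arc leaves. Let $\mathcal P\subseteq\{0,1\}^m$ be the set of incidence vectors of the paths from $1$ to $n$, assumed nonempty. For a vector of durations $t$, the makespan is

$$Z(t)=\max_{p\in\mathcal P}\ t^Tp. \tag{1.1}$$

Let $\mathcal X$ be the polytope of nonnegative unit flows from $1$ to $n$. By the flow decomposition theorem [3, Section 3.5], each such flow is a convex combination of paths plus a nonnegative combination of directed cycles. Since there are no cycles,

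$$\mathcal X=\operatorname{conv}(\mathcal P). \tag{1.2}$$

When the durations are random, crashing can reduce both their means and their standard deviations. Ahipasaoglu, Natarajan and Shi [2] chose these moments to minimize the largest expected makespan over all distributions on $\Re^m$ with given correlations among the arcs leaving each node. Their main theorem, Proposition 2 in [2], replaces the maximization over distributions by an explicit concave maximization over $\mathcal X$. The purpose of this paper is to prove that theorem using only (1.2), the spectral theorem and the Cauchy–Schwarz inequality.

### Notations

A tilde marks a random quantity, and $\operatorname{Cov}$ denotes a covariance matrix. A fair sign is a random variable that is uniform on $\{-1,1\}$. For a matrix $X$, we write $X^\dagger$ for the pseudoinverse, $\operatorname{diag}(X)$ for the vector of diagonal entries and, when $X\succeq0$, $X^{1/2}$ for the positive semidefinite square root. For a vector $x$, $\operatorname{Diag}(x)$ is the diagonal matrix with diagonal $x$. The all-ones vector is $\mathbf 1$. For $\Sigma,S\succeq0$ and a vector $x$, we set

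$$F(\Sigma,S)=\operatorname{trace}\Big(\big(\Sigma^{1/2}S\,\Sigma^{1/2}\big)^{1/2}\Big),\qquad S(x)=\operatorname{Diag}(x)-xx^T.$$

## 2 Literature Review

Two lines of work meet in the theorem. We describe each and indicate what we borrow from it.

### 2.1 Moment Bounds on the Makespan

Tight bounds under marginal moment information were developed in [4, 11]. A recurring scheme in this literature has two halves. The upper bound comes from the moments of a random optimal solution. The matching distribution is built by drawing a solution first and the objective coefficients afterwards. We follow the same scheme.

With covariance information, the scheme has been carried out through semidefinite programs. [10] treated parallel networks, and [9] treated general networks with a known covariance matrix at each node. [12] gave an exact formulation under full covariance information, based on a factorization of positive semidefinite matrices. [14] extended it to block-diagonal information by chordal matrix completion, with project networks as one application. For parallel networks, [1] reduced the bound to a strongly concave maximization over the simplex and computed the gradient of the objective. [2] extended this reduction to general networks and applied it to crashing.

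### 2.2 Trace Formulas

[8] and [13] showed that $F(\Sigma,S)$ is the largest expected inner product of two centered random vectors with covariance matrices $\Sigma$ and $S$. Characterizations of $F$ as a minimum are also known, and [6] gives an account of both kinds. The fact that $\operatorname{trace}(C^{1/2})$ minimizes the sum of the square roots of the diagonal entries of $C$ over orthonormal bases is a case of Peierls' inequality. Deriving concavity of trace functions from that inequality is a standard device (see [7]).

Proposition 1 below is a version of these classical facts, and we claim no novelty for it. We prove it in full, in a form that keeps the distribution of one of the two vectors fixed. Our contribution is to apply it directly to a random path, node by node. The semidefinite program then never appears, and every assertion of the theorem follows from the same identity. We know of no earlier proof of the theorem that avoids the semidefinite program.

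## 3 Saddle Point Formulation

In this section, we state the model, recall the existing proof and then give the new one.

### 3.1 Model

For $i=1,\dots,n-1$, let $\mathcal A_i$ be the set of arcs leaving node $i$. These sets partition $\mathcal A$, and any empty ones are ignored. A subscript $i$ on a vector in $\Re^m$ denotes the subvector indexed by $\mathcal A_i$. Fix a correlation matrix $\rho_i$ for each node. Given means $\mu\in\Re^m$ and standard deviations $\sigma\ge0$, put

$$\Sigma_i=\operatorname{Diag}(\sigma_i)\,\rho_i\operatorname{Diag}(\sigma_i).$$

Let $\Theta(\mu,\sigma)$ be the set of distributions of $\tilde t$ on $\Re^m$ such that

$$\mathbb E(\tilde t_i)=\mu_i,\qquad \operatorname{Cov}(\tilde t_i)=\Sigma_i,\qquad i=1,\dots,n-1. \tag{3.1}$$

As in [2], the dependence between different nodes is unrestricted, and durations are not required to be nonnegative. For a convex set $\Omega$ of attainable pairs $(\mu,\sigma)$, the crashing problem is

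$$\min_{(\mu,\sigma)\in\Omega}\ \max_{\theta\in\Theta(\mu,\sigma)}\ \mathbb E_\theta\big(Z(\tilde t)\big). \tag{3.2}$$

### 3.2 Existing Proof

The argument in [2] has five steps.

1. The inner problem of (3.2) is written as a semidefinite program by [9, Theorem 15].
2. Schur complements show that this program is equivalent to a smaller one, with arcs of zero flow handled separately.
3. The smaller program is solved for fixed $x$ by another Schur complement and [13, Theorem 4].
4. Convexity in $\Sigma_i^{1/2}$ is taken from the trace inequality in [7, Theorem 7.2].
5. Strict concavity is carried over from the parallel network result in [1, Theorem 3].

The first two steps can be replaced by [14, Theorem 1]. That theorem rests on [12] and on chordal matrix completion, and the last three steps are still needed. The proof below uses none of these results.

### 3.3 New Proof

We first treat the term belonging to one node, and then sum over the nodes.

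#### 3.3.1 Single Node

**Proposition 1.** *Let $\tilde z$ be a random vector in $\Re^k$ with covariance matrix $S$. Let $L$ be any $k\times k$ matrix and put $\Sigma=LL^T$. Then*

$$\max_{\tilde\xi}\ \mathbb E\big(\tilde z^TL\tilde\xi\big)\;=\;F(\Sigma,S)\;=\;\min_{u_1,\dots,u_k}\ \sum_{j=1}^k\sqrt{(Lu_j)^TS\,(Lu_j)}. \tag{3.3}$$

*The maximum is over random vectors $\tilde\xi$, jointly distributed with $\tilde z$, such that $\mathbb E(\tilde\xi)=0$ and $\operatorname{Cov}(\tilde\xi)\preceq I$. It is attained with $\operatorname{Cov}(\tilde\xi)=I$ by a function of $\tilde z$ and independent fair signs. The minimum is over orthonormal bases of $\Re^k$.*

*Proof.* Take any admissible $\tilde\xi$ and any orthonormal basis. Put $\tilde y_j=(Lu_j)^T(\tilde z-\mathbb E\tilde z)$, and let $s_j=\sqrt{(Lu_j)^TS(Lu_j)}$ be its standard deviation. Each $u_j^T\tilde\xi$ has mean zero and variance at most one, so the Cauchy–Schwarz inequality gives

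$$\mathbb E\big(\tilde z^TL\tilde\xi\big)=\sum_{j=1}^k\mathbb E\big(\tilde y_j\,u_j^T\tilde\xi\big)\le\sum_{j=1}^k s_j. \tag{3.4}$$

Now let the $u_j$ be eigenvectors of $L^TSL$. The $\tilde y_j$ are then uncorrelated, and the $s_j^2$ are the eigenvalues of $L^TSL$. Let $\tilde\eta_j=\tilde y_j/s_j$ if $s_j>0$, and let $\tilde\eta_j$ be a new independent fair sign if $s_j=0$. The vector $\tilde\xi=\sum_j\tilde\eta_ju_j$ has mean zero and covariance $I$, and it gives equality in (3.4).

Hence the maximum and the minimum are attained, and both equal $\operatorname{trace}((L^TSL)^{1/2})$. This is $F(\Sigma,S)$, because $L^TSL$ and $\Sigma^{1/2}S\Sigma^{1/2}$ both have the eigenvalues of $S\Sigma$. $\square$

#### 3.3.2 General Network

The next result is Proposition 2 of [2]. The covariance matrices are positive definite there, while here only strict concavity uses this assumption.

**Proposition 2.** *For $\mu\in\Re^m$, $\sigma\ge0$ and $x\in\mathcal X$, define*

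$$f(\mu,\sigma,x)=\sum_{i=1}^{n-1}\left(\mu_i^Tx_i+\operatorname{trace}\Big(\big(\Sigma_i^{1/2}S(x_i)\Sigma_i^{1/2}\big)^{1/2}\Big)\right). \tag{3.5}$$

*(a) The worst-case expected makespan is attained, and*

$$\max_{\theta\in\Theta(\mu,\sigma)}\mathbb E_\theta\big(Z(\tilde t)\big)=\max_{x\in\mathcal X}f(\mu,\sigma,x).$$

*(b) For fixed $x$, the expression (3.5) is jointly convex in $\mu$ and the matrices $\Sigma_i^{1/2}$. For fixed $x$ and fixed $\rho_i$, it is jointly convex in $(\mu,\sigma)$.*

*(c) The function $f$ is concave in $x$. It is strictly concave in $x$ if every $\Sigma_i$ is positive definite.*

*Consequently, (3.2) is the convex-concave saddle point problem*

$$\min_{(\mu,\sigma)\in\Omega}\ \max_{x\in\mathcal X}\ f(\mu,\sigma,x). \tag{3.6}$$

*Proof.* By (1.2), the points of $\mathcal X$ are exactly the means of random paths $\tilde p\in\mathcal P$. A path leaves each node at most once, so $\tilde p_i\tilde p_i^T=\operatorname{Diag}(\tilde p_i)$. Therefore

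$$\mathbb E(\tilde p)=x\quad\Longrightarrow\quad\operatorname{Cov}(\tilde p_i)=S(x_i)\ \text{ for all } i. \tag{3.7}$$

Choose any square matrices $L_i$ with $L_iL_i^T=\Sigma_i$. Throughout, we apply Proposition 1 with $\tilde z=\tilde p_i$ and $L=L_i$.

*(a)* Let $\tilde t$ satisfy (3.1). Let $\tilde p$ be a longest path for $\tilde t$, with ties broken by a fixed order on $\mathcal P$, and put $x=\mathbb E(\tilde p)$. The vector $\tilde\xi_i=L_i^\dagger(\tilde t_i-\mu_i)$ has mean zero and covariance $L_i^\dagger L_i\preceq I$. Also $\tilde t_i=\mu_i+L_i\tilde\xi_i$ almost surely, since $\tilde t_i-\mu_i$ lies almost surely in the range of $\Sigma_i$, which is the range of $L_i$. By (3.3) and (3.7),

$$\mathbb E\big(Z(\tilde t)\big)=\mathbb E(\tilde t^T\tilde p)=\sum_{i}\Big(\mu_i^Tx_i+\mathbb E\big(\tilde p_i^TL_i\tilde\xi_i\big)\Big)\le f(\mu,\sigma,x). \tag{3.8}$$

Conversely, let $x$ maximize the continuous function $f(\mu,\sigma,\cdot)$ over $\mathcal X$, and draw a random path $\tilde p$ with mean $x$. For each $i$, take the maximizer $\tilde\xi_i$ with covariance $I$ from Proposition 1, and set $\tilde t_i=\mu_i+L_i\tilde\xi_i$. Then $\tilde t$ satisfies (3.1), and

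$$\mathbb E\big(Z(\tilde t)\big)\ge\mathbb E(\tilde t^T\tilde p)=f(\mu,\sigma,x).$$

*(b)* Fix $x$ and a random path with mean $x$. The maximum in (3.3) is taken over a set that does not depend on $L$. Hence (3.5), with $\Sigma_i=L_iL_i^T$, is a maximum of linear functions of $(\mu,L_1,\dots,L_{n-1})$, and so is convex in these variables. Taking $L_i=\Sigma_i^{1/2}$ gives the first claim. Taking $L_i=\operatorname{Diag}(\sigma_i)\rho_i^{1/2}$, which is linear in $\sigma_i$, gives the second.

*(c)* Let $x=\lambda x'+(1-\lambda)x''$ with $x',x''\in\mathcal X$ and $0<\lambda<1$, and put $h=x'-x''$. For every vector $v$, expanding the definition of $S$ gives

$$v^TS(x_i)v=\lambda\,v^TS(x_i')v+(1-\lambda)\,v^TS(x_i'')v+\lambda(1-\lambda)(v^Th_i)^2. \tag{3.9}$$

The square root is concave and strictly increasing, so

$$\sqrt{v^TS(x_i)v}\ \ge\ \lambda\sqrt{v^TS(x_i')v}+(1-\lambda)\sqrt{v^TS(x_i'')v}, \tag{3.10}$$

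with strict inequality if $v^Th_i\ne0$. Sum (3.10) over $v=L_iu_j$, where the basis $(u_j)$ attains the minimum in (3.3) for $S(x_i)$. The same basis is feasible in (3.3) for $S(x_i')$ and $S(x_i'')$, so

$$F\big(\Sigma_i,S(x_i)\big)\ \ge\ \lambda F\big(\Sigma_i,S(x_i')\big)+(1-\lambda)F\big(\Sigma_i,S(x_i'')\big).$$

If $\Sigma_i\succ0$, the vectors $L_iu_j$ form a basis, so this inequality is strict whenever $h_i\ne0$. Summing over $i$ proves (c). $\square$

Several further points follow from the proof.

Firstly, the only property of the sets $\mathcal A_i$ that we used is that no path contains two arcs of the same set. Any partition with this property will do. The partition into single arcs gives the bound with no correlation information [11], whose objective is $\sum_{a\in\mathcal A}\big(\mu_ax_a+\sigma_a\sqrt{x_a(1-x_a)}\big)$. The case $n=2$ gives the parallel network result, Proposition 1 of [2].

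Secondly, [2] infers convexity in $\sigma_i$ from convexity in $\Sigma_i^{1/2}$. That step needs an additional argument, because $\Sigma_i^{1/2}$ is in general not affine in $\sigma_i$. Allowing a nonsymmetric factor $L_i$ supplies the argument.

Thirdly, suppose that every $\Sigma_i\succ0$, and let $x^*$ be the unique maximizer of $f(\mu,\sigma,\cdot)$. For any worst-case distribution, (3.8) forces $\mathbb E(\tilde p)=x^*$. Thus $x_a^*$ is the probability that arc $a$ lies on the selected longest path, which is its criticality index.

Lastly, under the same assumption, the argument yields strong concavity. Let $\kappa_i$ be the largest eigenvalue of $\Sigma_i$. For $v=L_iu_j$ we have $v^TS(x_i)v\le\|v\|^2\le\kappa_i$, and the square root has slope at least $1/(2\sqrt{\kappa_i})$ on $(0,\kappa_i]$. By (3.9), the two sides of (3.10) differ by at least $\lambda(1-\lambda)(v^Th_i)^2/(2\sqrt{\kappa_i})$. Summing over $j$ and $i$ gives

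$$f(\mu,\sigma,x)-\lambda f(\mu,\sigma,x')-(1-\lambda)f(\mu,\sigma,x'')\ \ge\ \frac{\lambda(1-\lambda)}2\sum_i\frac{h_i^T\Sigma_ih_i}{\sqrt{\kappa_i}}.$$

## 4 Gradient Characterization

First order methods for (3.6) require the derivatives of $f$. These are given in Proposition 3 of [2], with the part concerning $x$ due to [1]. They are not needed for Proposition 2, but they also have a short proof. Since $f$ is a sum over the nodes, we consider one term and drop the index $i$.

**Proposition 3.** *Let $\rho\succ0$, $\sigma>0$ and $x\in K=\{y\ge0:\mathbf 1^Ty\le1\}$. Put $T=\Sigma^{1/2}S(x)\Sigma^{1/2}$ and $g(\mu,\sigma,x)=\mu^Tx+\operatorname{trace}(T^{1/2})$.*

*(a) The function $g$ is differentiable in $(\mu,\sigma)$, with*

$$\nabla_\mu g=x,\qquad\nabla_\sigma g=\operatorname{diag}\big(\Sigma^{-1/2}T^{1/2}\Sigma^{-1/2}\operatorname{Diag}(\sigma)\rho\big). \tag{4.1}$$

*(b) If $x\pm\epsilon h\in K$ for some $\epsilon>0$, then the derivative of $g$ at $x$ in the direction $h$ is*

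$$h^T\Big(\mu+\tfrac12\operatorname{diag}(W)-Wx\Big),\qquad\text{where } W=\Sigma^{1/2}(T^{1/2})^\dagger\Sigma^{1/2}. \tag{4.2}$$

*Proof.* See Appendix. $\square$

The condition on $h$ in (b) cannot be omitted. For a single arc, $g=\mu x+\sigma\sqrt{x(1-x)}$ has infinite slope at $x=0$ and $x=1$.

## 5 Example

We illustrate the construction on $k$ parallel activities that are uncorrelated, with common mean $\mu_0$ and unit variance. By symmetry and strict concavity, $x^*=\mathbf 1/k$. The matrix $S(x^*)$ has eigenvalue $1/k$ with multiplicity $k-1$, and its kernel is spanned by $\mathbf 1$. The worst-case expected makespan is therefore $\mu_0+(k-1)/\sqrt k$.

The proof of Proposition 2, with $L=I$, produces the distribution

$$\tilde t=\mu_0\mathbf 1+\sqrt k\,\Big(\tilde p-\frac1k\mathbf 1\Big)+\frac{\tilde\eta}{\sqrt k}\,\mathbf 1,$$

where $\tilde p$ is a uniformly chosen coordinate vector and $\tilde\eta$ is an independent fair sign. Its covariance matrix is $kS(x^*)+\mathbf 1\mathbf 1^T/k=I$. Its largest entry is $\mu_0+(k-1+\tilde\eta)/\sqrt k$, which has the required mean.

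## 6 Conclusions

The saddle point formulation of [2] rests on two facts. The covariance matrix of a random path at a node is determined by the mean of the path, and the Cauchy–Schwarz inequality is tight in an eigenbasis. Together they give the bound, a distribution that attains it, and the convexity and concavity of the objective. The first fact fails when a path can use two arcs from the same covariance block, and the argument does not remove the difficulty of that case.

## Appendix

### Proof of Proposition 3

Both parts follow from a standard differentiation formula.

**Lemma 1.** *Let $C\succeq0$ depend smoothly on some parameters, and suppose that its kernel does not change. Then $\operatorname{trace}(C^{1/2})$ is smooth, with differential $\frac12\operatorname{trace}\big((C^{1/2})^\dagger\,\mathrm dC\big)$.*

*Proof.* Restricting to the orthogonal complement of the kernel, we may assume that $C\succ0$. Put $R=C^{1/2}$. The derivative of squaring at $R$ is the map $H\mapsto RH+HR$. Its eigenvalues are sums of two eigenvalues of $R$, so it is invertible, and $R$ is smooth by the inverse function theorem. Multiplying $\mathrm dC=R\,\mathrm dR+\mathrm dR\,R$ by $R^{-1}$ and taking traces gives the formula. $\square$

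*(a)* The gradient in $\mu$ is immediate. Write $S=S(x)$ and $M=\Sigma^{1/2}S^{1/2}$. The matrix $C=M^TM=S^{1/2}\Sigma S^{1/2}$ has the same eigenvalues as $T=MM^T$, and its kernel is that of $S$ for every $\sigma>0$. By Lemma 1, the differential of $g$ in $\sigma$ is

$$\tfrac12\operatorname{trace}(B\,\mathrm d\Sigma),\qquad\text{where } B=S^{1/2}(C^{1/2})^\dagger S^{1/2}.$$

The singular value decomposition of $M$ shows that $M(C^{1/2})^\dagger M^T=T^{1/2}$, so $B=\Sigma^{-1/2}T^{1/2}\Sigma^{-1/2}$. Substituting

$$\mathrm d\Sigma=\operatorname{Diag}(\mathrm d\sigma)\rho\operatorname{Diag}(\sigma)+\operatorname{Diag}(\sigma)\rho\operatorname{Diag}(\mathrm d\sigma)$$

and using the symmetry of $B$ gives (4.1).

*(b)* For $y\in K$, the number $v^TS(y)v$ is the variance of a random variable that equals $v_a$ with probability $y_a$ and equals $0$ with probability $1-\mathbf 1^Ty$. Whether this variance vanishes depends only on $v$ and on which of these probabilities are positive. Along $y=x+\tau h$ with $|\tau|<\epsilon$, the set of positive probabilities does not change. Hence $S(y)$ and $\Sigma^{1/2}S(y)\Sigma^{1/2}$ have constant kernels. By Lemma 1, the derivative of $g$ at $\tau=0$ is

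$$\mu^Th+\tfrac12\operatorname{trace}\Big(W\big(\operatorname{Diag}(h)-hx^T-xh^T\big)\Big),$$

which is (4.2). $\square$

## References

[1] S.D. Ahipasaoglu, X. Li, and K. Natarajan, *A convex optimization approach for computing correlated choice probabilities with many alternatives*, IEEE Trans. Automatic Control **64** (2019), 190–205.

[2] S.D. Ahipasaoglu, K. Natarajan, and D. Shi, *Distributionally robust project crashing with partial or no correlation information*, Networks **74** (2019), 79–106. Result numbers refer to the manuscript of January 27, 2019.

[3] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[4] D. Bertsimas, K. Natarajan, and C.P. Teo, *Persistence in discrete optimization under data uncertainty*, Math. Program. **108** (2006), 251–274.

[5] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[6] R. Bhatia, T. Jain, and Y. Lim, *On the Bures–Wasserstein distance between positive definite matrices*, Expo. Math. **37** (2019), 165–191.

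[7] E. Carlen, *Trace inequalities and quantum entropy: An introductory course*, Contemp. Math. **529** (2010), 73–140.

[8] D.C. Dowson and B.V. Landau, *The Fréchet distance between multivariate normal distributions*, J. Multivariate Anal. **12** (1982), 450–455.

[9] X. Li, K. Natarajan, C.P. Teo, and Z. Zheng, *Distributionally robust mixed integer linear programs: Persistency models with applications*, Eur. J. Oper. Res. **233** (2014), 459–473.

[10] V.K. Mishra, K. Natarajan, H. Tao, and C.P. Teo, *Choice prediction with semidefinite optimization when utilities are correlated*, IEEE Trans. Automatic Control **57** (2012), 2450–2463.

[11] K. Natarajan, M. Song, and C.P. Teo, *Persistency model and its applications in choice modeling*, Manage. Sci. **55** (2009), 453–469.

[12] K. Natarajan and C.P. Teo, *On reduced semidefinite programs for second order moment bounds with applications*, Math. Program. **161** (2017), 487–518.

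[13] I. Olkin and F. Pukelsheim, *The distance between two random vectors with given dispersion matrices*, Linear Algebra Appl. **48** (1982), 257–263.

[14] D. Padmanabhan, K. Natarajan, and K. Murthy, *Exploiting partial correlations in distributionally robust optimization*, Math. Program. **186** (2021), 209–255. arXiv:1810.10169.
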